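\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\MQ}{\mathsf{MQ}}
\newcommand{\EQ}{\mathsf{EQ}}
\newcommand{\var}{\mathsf{var}}
\newcommand{\viol}{\mathsf{viol}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\Hmc}{\mathcal{H}}

\title{Learning CNFs via Queries in Time Exponential in the\\ Fourth Root of the Number of Clauses}
\author{Claude}
\date{Autonomous unpublished manuscript}

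\begin{document}
\maketitle

\begin{abstract}
We show that a CNF with $k$ clauses over $n$ variables can be learned exactly, from membership and equivalence queries, in expected time $\poly(n)\cdot 2^{k^{1/4+o(1)}}$. The best published bound is $\poly(n)\cdot 2^{\tilde O(\sqrt k)}$. Polynomial time learning thus extends from about $\log^2 n$ clauses to $\log^{4-\delta}n$ clauses, for every $\delta>0$. We also show that CNFs of polynomial size can be learned from equivalence queries alone in expected time $2^{n^{1/4+o(1)}}$. This improves the $2^{\tilde O(n^{1/3})}$ bound of Klivans and Servedio, which is essentially optimal among methods based on linear separation over a fixed set of features. Our learner recomputes its features from the counterexamples it has received, and it tolerates counterexamples chosen by an adversary. Membership queries serve to replace the $n$ variables by lists of $O(k\log k)$ variables. The hypotheses are Boolean circuits.
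\end{abstract}

\section{Introduction}

One way to extract rules from a black box classifier is to let it play the teacher in Angluin's exact learning model~\cite{Ang88}. The learner may ask for the label of an example (a \emph{membership query}). It may also propose a hypothesis and receive an example on which the hypothesis is wrong (an \emph{equivalence query}). Horn formulas can be learned in this way in polynomial time~\cite{AFP}, but a classifier is seldom a Horn formula. Blum, Koudijs, Ozaki and Touileb~\cite{BKOT} therefore allow the target to be any CNF and ask for its Horn envelope. Their algorithm is fast for targets that are nearly Horn and takes exponential time in general. They also identify the reason: learning Horn envelopes is at least as hard as learning arbitrary CNFs.

In this work we study the latter problem, which goes back to Valiant~\cite{Val} and Angluin~\cite{Ang88}. Let the target have $k$ clauses and $n$ variables. For few clauses, the $\poly(n,2^k)$ algorithm of Blum and Rudich~\cite{BR} was the fastest for over thirty years, until Alman, Nadimpalli, Patel and Servedio~\cite{ANPS} obtained $\poly(n)\cdot2^{\tilde O(\sqrt k)}$. For $k=\poly(n)$, the best published bound is $2^{\tilde O(n^{1/3})}$, due to Klivans and Servedio~\cite{KS}. An improvement of these bounds meets \textbf{three obstacles}.

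The \textbf{first} is that both bounds come from representing the target as the sign of a polynomial of low degree. No fixed choice of features does better in terms of $n$, since $2^{\Omega(n^{1/3})}$ features are necessary~\cite{RS}. One can try to fit the features to the distribution of the examples, as in recent work on agnostic learning~\cite{DKR,CPS}. Here lies the \textbf{second} obstacle: counterexamples follow no distribution, and the teacher can move to a new region as soon as the features have been fitted. The \textbf{third} obstacle is that $n$ may be far larger than $k$. Membership queries are known to reveal all but $O(k)$ literals of a clause~\cite{ANPS}. To profit from a faster algorithm in terms of $n$, we need more, namely a \emph{known} set of about $k$ variables in which to look for the missing literals.

\paragraph{Our contribution}
We deal with the obstacles in turn.
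\begin{enumerate}
\item We show that a clause that is often false can be covered by few sets of literals, taken from a small dictionary, so that many falsifying examples meet these sets in few places. Such a cover gives a polynomial of degree $n^{1/4+o(1)}$ in features derived from the dictionary.
\item We build the dictionary online. An example that does not fit the current statistics is passed down a shallow tree of learners. This gives exact learning from equivalence queries in expected time $2^{n^{1/4+o(1)}\log^2k}$ (Theorem~\ref{thm:eq}).
\item We use membership queries to construct lists of $O(k\log k)$ variables on which the previous algorithm can be run. This gives our main result, exact learning in expected time
\[\poly(n)\cdot 2^{k^{1/4+o(1)}}\]
(Theorem~\ref{thm:main}). The time is polynomial for $k\le\log^{4-\delta}n$.
\end{enumerate}

\paragraph{Scope}
The results are unconditional. They place no restriction on the width of the clauses or on the choice of counterexamples, and they hold for DNFs as well. They do not give polynomial time for all CNFs, which is unlikely to be possible (see Subsection~\ref{sec:relcnf}). As in~\cite{KS,ANPS}, the hypotheses are not themselves CNFs.

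\smallskip
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:eq} treats the first two obstacles and Section~\ref{sec:mq} the third. Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

We begin with earlier results on the learning problem and then name the origins of our techniques.

\subsection{Learning CNFs and Horn Envelopes}\label{sec:relcnf}

Bshouty~\cite{Bsh} learned CNFs of polynomial size from equivalence queries in time $2^{\tilde O(\sqrt n)}$. Klivans and Servedio~\cite{KS} proved that a $k$-clause CNF is the sign of a polynomial of degree $O(n^{1/3}\log k)$. Since halfspaces can be learned from equivalence queries~\cite{MT}, this gives the bound quoted above. The matching limitation is due to Razborov and Sherstov~\cite{RS}. Patel~\cite{Pat} recently showed that their hard instances can be learned faster with statistical queries. His result concerns a subclass of DNFs.

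On the negative side, CNFs of polynomial size are not learnable in polynomial time from random examples, assuming the hardness of random $k$-SAT~\cite{DS} or the subexponential hardness of learning with errors~\cite{Var}. Under cryptographic assumptions, membership queries do not change this~\cite{AK}. Computing a smallest Horn envelope is a further problem. Babin~\cite{Bab} showed that it has no output-polynomial algorithm unless $\mathrm P=\mathrm{NP}$, even when the models are given as a list.

\subsection{Techniques}

Deciding whether a clause is false is an instance of set disjointness. Babai, Frankl and Simon~\cite{BFS} shrink such an instance by deleting sample sets that are disjoint from the hidden set. Diakonikolas, Kane and Ren~\cite{DKR} use this step to learn disjunctions agnostically in time $2^{\tilde O(n^{1/3})}$, a bound also obtained by Chen, Patel and Servedio~\cite{CPS}. It is the first step of our algorithm too. The exponent $1/4$ appears in the work of Bottesch, Gavinsky and Klauck~\cite{BGK} on quantum protocols for disjointness. Their protocol depends on the distributions of both inputs and costs $\poly(1/\varepsilon)$ for error $\varepsilon$. We need a cost polylogarithmic in $1/\varepsilon$, and we know neither distribution.

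Conditioning on a few elements in order to expose a large moment is in the spirit of the sifting argument of Kelley and Meka~\cite{KM}. Short descriptions of covering sets are the theme of the container method~\cite{KW}. Lemma~\ref{lem:poly} is a polynomial version of the quantum walk of Belovs~\cite{Bel}, as applied to trees by Montanaro~\cite{Mon}. We also use multiplicative updates~\cite{Lit}, online gradient descent~\cite{Zin} and the perceptron bound~\cite{Nov}. Walking away from a positive example to isolate part of a term is an idea of~\cite{BR,ANPS}. The new point in Section~\ref{sec:mq} is the near-linear bound on the number of candidate variables.

\section{Preliminaries}\label{sec:prelim}

Logarithms are to base 2, $[N]=\{1,\dots,N\}$, and $u_+=\max(u,0)$. For a vector $\pi$ and a set $D$ we write $\pi(D)=\sum_{j\in D}\pi_j$. The indicator vector of a set $Z$ is $\one_Z$.

\subsection{Propositional Logic}

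An \emph{example} is a point $x\in\{0,1\}^n$. Flipping the variable $i$ in $x$ gives $x^i$, and flipping all variables of a set $R$ gives $x^R$. We write $(y_F,z)$ for the example that agrees with $y$ on $F$ and with $z$ elsewhere.

It is convenient to learn the negation of the target CNF. This is a DNF $f=T_1\vee\dots\vee T_k$, where each \emph{term} $T_j$ is a consistent conjunction of literals. An example is \emph{positive} if it satisfies $f$ and \emph{negative} otherwise. The set of variables of $T_j$ is $\var(T_j)$, and $\viol_j(x)$ is the set of variables whose literal in $T_j$ is false at $x$.

\subsection{Learning via Queries}

The query $\MQ(x)$ returns $f(x)$. The query $\EQ(h)$ takes a Boolean circuit $h$. It returns ``yes'' if $h\equiv f$, and otherwise a \emph{counterexample} $x$ with $h(x)\ne f(x)$. The learner knows $n$ and an upper bound $k\ge2$ on the number of terms, and stops when it receives ``yes''. Our learners are randomised. The teacher may base its answers on everything that has happened so far, including past coin tosses. Only the running time is random, as the output is always correct.

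\section{Learning with Equivalence Queries}\label{sec:eq}

Represent an example by the set $Z$ of literals it falsifies, and a term by its set $X$ of literals. The example satisfies the term exactly when $Z\cap X=\emptyset$. So consider a sequence of sets $Z_1,Z_2,\ldots\subseteq[N]$ and a hidden set $X\subseteq[N]$. We call round $i$, and the set $Z_i$, \emph{clear} if $Z_i\cap X=\emptyset$. Most of this section is devoted to the following statement.

\begin{theorem}\label{thm:features}
Let $N\ge16$ be a power of 16 and $0<\varepsilon\le1/2$. There are an integer
\[\beta=N^{1/4}\,2^{O(\log^{3/4}N)}\log^2(1/\varepsilon),\qquad \beta\ge\log(8N/\varepsilon),\]
and a randomised procedure running in time $2^{O(\beta)}$ with the following property. The procedure receives $M=2^{5\beta}$ adaptively chosen sets $Z_i\subseteq[N]$. Before round $i$ it outputs circuits $h_{i,g}:2^{[N]}\to\{0,1\}$ for $g\in[2^\beta]$, called \emph{features}. For each fixed $X$, the following holds with probability at least $1-\varepsilon$. If at least $\varepsilon M$ rounds are clear, then for all labels $y_i\in\{-1,1\}$ that equal $1$ on the clear rounds, some $g$ satisfies
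\[\Big|\sum_{i\le M}y_i\,h_{i,g}(Z_i)\Big|\ge2^{4\beta}.\]
\end{theorem}

The idea is as follows. We first reduce to sets of size at most $N^{3/4}$. We then group the sets so that each group is well described by a vector $\pi$ of estimated frequencies. A typical set has $O(\sqrt N)$ elements of frequency below $N^{-1/2}$. If $X$ has many more than $\sqrt N$ elements of higher frequency and is still often missed, these elements must be correlated. The correlations let us cover them by about $\sqrt N$ known sets of total frequency about $\sqrt N$. Testing for an intersection thus becomes a search in a tree of size about $\sqrt N$, for which degree about $N^{1/4}$ suffices.

\subsection{The Algorithm}

We use the parameters
\begin{gather*}
\ell=\log N,\quad b=N^{1/4},\quad \lambda=N^{1/2},\quad L=N^{3/4},\quad a=\lceil\ell^{3/4}\rceil,\quad q=\lceil\ell/a\rceil,\\
\gamma=2^{-2a-7},\qquad K_0=2^{14q^3},\qquad K=9\ell K_0/\gamma^2,\qquad \Lambda=2\ell K\lambda .
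\end{gather*}
Both $K$ and $1/\gamma$ are $2^{O(\ell^{3/4})}$. Let $t$ be the least even integer with $2^t\ge120(q+1)/\varepsilon$, and put
\[\zeta=(\gamma/\lambda)^t,\qquad J=(2N^t/\zeta)^2,\qquad m_0=t/\gamma^2 .\]

The basic component is a \emph{cell}. It has a ground set $Y\subseteq[N]$, a \emph{reference vector} $\pi\in(0,1]^Y$, and a \emph{capacity} $m$ that is a multiple of $J$. The cell is offered subsets of $Y$ and accepts some of them, up to $m$ in all. It reaches \emph{checkpoint} $\tau\in\{0,\dots,J\}$ when it has accepted $\tau m/J$ sets. A set $Z$ \emph{passes} a set $D\subseteq Y$ if
\begin{equation}\label{eq:pass}
\big|\,|Z\cap D|-\pi(D)\,\big|\le\gamma\,\pi(D)+\lambda .
\end{equation}
At each checkpoint the cell computes a \emph{dictionary} and a list of \emph{tests}, both consisting of subsets of $Y$. Until the next checkpoint it accepts exactly the sets that pass all tests. The tests are derived from monitors.

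\begin{definition}[Monitor]
Let $G$ map each accepted set to a vector in $[-2,2]^I$, where $|I|\le N^t$. A \emph{monitor} for $G$ is a vector $\psi\in[0,1]^I$. It is started at some checkpoint with $\psi=0$. At each later checkpoint we add $\bar G/(2\sqrt J)$ to $\psi$ and clip every coordinate to $[0,1]$. Here $\bar G$ is the mean of $G$ over the sets accepted since the preceding checkpoint.
\end{definition}

Let $H=\{j\in Y:\pi_j\ge1/\lambda\}$. For a tuple $\bj\in H^r$ with $r\le t$, let $\pi_\bj$ be the product of the $\pi_j$ over its entries. We write $\bj\subseteq Z$ if all entries lie in $Z$, and $\bj j$ for $\bj$ extended by $j$. Let $p_\tau(\bj)$ be the number of sets $Z\supseteq\bj$ accepted up to checkpoint $\tau$, divided by $m$. The dictionary only grows, and it has two kinds of members.

\paragraph{Boosted sets}
For each tuple $\bj$ of length less than $t$ and each $1\le e\le\ell/2$, we add at checkpoint $\tau$ the set
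\[B_\tau(\bj,e)=\{j\in H: p_\tau(\bj j)\ge2^e\pi_j\,p_\tau(\bj)\},\]
which is taken to be empty if $p_\tau(\bj)<\zeta$. From checkpoint 0 on, we run a monitor for the map
\[Z\mapsto\one[\bj\subseteq Z]\cdot(\one_Z-\tfrac32\pi)|_H .\]
Its level sets $\{j:\psi_j>\theta\}$, $\theta\ge0$, are tests.

\paragraph{Containers}
The set $H$ is a \emph{container}, created at checkpoint 0. A container $C$ is \emph{large} if $\pi(C)\ge\lambda/\gamma^2$. For a large $C$, let $w$ be the probability vector $\pi|_C/\pi(C)$. At each checkpoint $\tau$ after the creation of $C$, define for $\bj=(j_1,\dots,j_t)\in C^t$
\[\kappa(\bj)=\frac1m\sum_Z\prod_{i=1}^t\Big(\frac{\one_Z(j_i)}{\pi_{j_i}}-1\Big),\qquad \Hmc=\{\bj\in C^t:\kappa(\bj)\ge2^{-t}\}.\]
The sum is over the sets accepted between the creation of $C$ and $\tau$. For a tuple $\bj$ over $C$ of length at most $t$, let $\varphi(\bj)$ be the probability that completing $\bj$ by independent samples from $w$ gives a member of $\Hmc$. For each $\bj$ of length less than $t$ we create the container
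\[\{j\in C:\varphi(\bj j)>2^a\varphi(\bj)\},\]
a \emph{child} of $C$. By Markov's inequality a child has $\pi$-weight at most $2^{-a}\pi(C)$. Hence a container $q$ generations below $H$ has weight at most 1 and is not large.

From the creation of a large $C$ on, we run a monitor for the map
\[Z\mapsto\sigma_Z^{\otimes t},\qquad \sigma_Z=(\one_Z-\pi)|_C/\pi(C).\]
Its state $\psi\in[0,1]^{C^t}$ is symmetric, and we view it as a $t$-linear form on $\mathbb R^C$. Call an average of $m_0$ vectors $\pm\one_{\{j\}}$, $j\in C$, a \emph{sample vector}. A \emph{probe} is a function
\begin{equation}\label{eq:probe}
u(j)=\psi(v_1,\dots,v_{r-1},\one_{\{j\}},\one_{\{j_{r+1}\}},\dots,\one_{\{j_t\}})
\end{equation}
on $C$, where $1\le r\le t$, the $v_i$ are sample vectors, and $j_{r+1},\dots,j_t\in C$. For every probe $u$ and $\theta\ge0$, the sets $\{u>\theta\}$ and $\{-u>\theta\}$ are tests.

Finally, $Y\setminus H$ and all members of the dictionary are tests. This completes the description of a cell. Since $\log J=O(t\ell)$, the dictionary has $2^{O(qt\ell)}$ members, and there are $2^{O(t^2\ell/\gamma^2)}$ tests at each checkpoint. We number both in a fixed way.

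\paragraph{The tree}
Cells are arranged in a tree that receives sets $Z\subseteq Y$ with $|Z|\le L$. Each node has one reference vector and uses, one after the other, cells of capacities $J,2J,4J,\dots$. The root has $\pi_j=L/N$ for all $j$. A set is offered to the current cell of the root. If it is rejected, let $D$ be the first test it fails. The set then moves to the child node named by the cell number, the checkpoint, the number of the test and the sign of $|Z\cap D|-\pi(D)$, and so on. The reference vector of that child is obtained by multiplying $\pi$ on $D$ by $1+\gamma$ or $1-\gamma$, according to the sign, and capping the entries at 1. Nodes are created when first needed.

\begin{lemma}\label{lem:depth}
Every set is accepted at depth at most $2L(1+\ell)/(\gamma\lambda)$.
\end{lemma}
\begin{proof}
Follow $Z$ down the tree and consider $\pi(Y)-\sum_{j\in Z}\ln\pi_j$. This quantity is nonnegative, and it is at most $L(1+\ell)$ at the root. Capping does not increase it. If $|Z\cap D|>(1+\gamma)\pi(D)+\lambda$, it changes by at most
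\[\gamma\pi(D)-|Z\cap D|\ln(1+\gamma)\le-\lambda\ln(1+\gamma),\]
because $(1+\gamma)\ln(1+\gamma)\ge\gamma$. If $|Z\cap D|<(1-\gamma)\pi(D)-\lambda$, it changes by $-\gamma\pi(D)-|Z\cap D|\ln(1-\gamma)\le-\gamma\lambda$, because $-(1-\gamma)\ln(1-\gamma)\le\gamma$. So each step lowers it by at least $\gamma\lambda/2$.
\end{proof}

Algorithm~\ref{alg:route} runs one tree for each possible guess of how to make the sets small. It uses no labels.

\begin{algorithm}[ht]
\caption{Processing the sequence $Z_1,\dots,Z_M$}\label{alg:route}
split the rounds into $n_b$ equal blocks, $n_b$ the least power of 2 with $n_b\ge2b/\varepsilon$\;
\ForEach{block, in order}{
 \ForEach{list of fewer than $b$ sets sampled from earlier blocks}{
  open a new tree whose ground set $Y$ is $[N]$ minus the union of the list\;}
 \ForEach{round $i$ of the block and each tree opened for this block}{
  \lIf{$|Z_i\cap Y|\le L$}{send $Z_i\cap Y$ down the tree}}
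 sample $\lceil(4/\varepsilon)\ln(b/\varepsilon)\rceil$ sets of the block, independently and uniformly\;
}
\end{algorithm}

\paragraph{The features}
Fix a cell and a tuple $\bj$ of length less than $t$, and let $\tau'$ denote the latest checkpoint of the cell. The \emph{pieces} are the sets
\[Y\setminus H,\qquad B_{\tau'}(\bj,1),\qquad C\setminus B_{\tau'}(\bj,1)\ \text{ for $C$ in the dictionary.}\]
A piece keeps its name as $\tau'$ advances. An \emph{atom} is a condition $Z\cap E\cap I\ne\emptyset$, where $E$ is a piece and $I$ is a dyadic interval of $[N]$.

A feature is named by a cell (that is, a block, a list, a node and a cell number), a checkpoint $\tau$, a tuple $\bj$, and at most $\Delta$ atoms. The bound $\Delta$ is fixed in Lemma~\ref{lem:poly}. The feature has value 1 on $Z$ if, in the current state, $Z\cap Y$ would be accepted by this cell, the cell has reached checkpoint $\tau$, and all the atoms hold. Otherwise it has value 0. In particular it is 0 if its name refers to something that does not exist.

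\subsection{Covering the Hidden Set}

In this subsection we fix a cell and $X\subseteq Y$. We first bound the statistics that the cell maintains.

\begin{lemma}\label{lem:monitor}
Consider a monitor for $G$ and the sets $Z$ accepted between its start and a later checkpoint. Let $\psi_Z$ be its state when $Z$ is accepted. Then
\[\frac1m\sum_{i\in I}\Big(\sum_ZG(Z)_i\Big)_+\le\frac1m\sum_Z\langle\psi_Z,G(Z)\rangle+\zeta .\]
\end{lemma}
\begin{proof}
Fix a coordinate and $v\in\{0,1\}$, and put $\eta=1/(2\sqrt J)$. An update from $\psi$ to $\psi'$ satisfies $(\psi'-v)^2\le(\psi-v)^2+2\eta\bar G(\psi-v)+4\eta^2$. Summing over at most $J$ updates gives $\sum\bar G(v-\psi)\le1/(2\eta)+2\eta J=2\sqrt J$. Divide by $J$, take the better $v$, and sum over the coordinates. The total error is at most $2N^t/\sqrt J=\zeta$.
\end{proof}

\begin{lemma}\label{lem:boost}
We have $\pi(B_\tau(\bj,e))\le8\lambda/2^e$.
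\end{lemma}
\begin{proof}
We may assume $p_\tau(\bj)\ge\zeta$. An accepted set passes the level sets of the monitor for $\bj$. Integrating \eqref{eq:pass} over the levels gives $\langle\psi_Z,\one_Z-\frac32\pi\rangle\le\lambda$. By Lemma~\ref{lem:monitor},
\[\sum_{j\in H}\big(p_\tau(\bj j)-\tfrac32\pi_jp_\tau(\bj)\big)_+\le\lambda p_\tau(\bj)+\zeta\le2\lambda p_\tau(\bj).\]
Each $j\in B_\tau(\bj,e)$ contributes at least $2^e\pi_jp_\tau(\bj)/4$ to the left side.
\end{proof}

The next lemma turns the accuracy $\gamma$ of the tests into an accuracy of about $\gamma^t$ for $t$-tuples. This is what makes $\beta$ polylogarithmic in $1/\varepsilon$.

\begin{lemma}\label{lem:tensor}
For a large container $C$, at every checkpoint after its creation, $w^{\otimes t}(\Hmc)\le2^{-2at}$.
\end{lemma}
\begin{proof}
Let $Z$ be accepted while the monitor of $C$ has state $\psi$. We show that $|\psi(\sigma_Z,\dots,\sigma_Z)|\le(24\gamma)^t$. On $C$, put $W=|Z\cap C|+\pi(C)$ and
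\[\mu=(\one_Z+\pi)/W,\qquad s=(\one_Z-\pi)/W .\]
Then $\mu$ is a probability vector and $|s_j|\le\mu_j$. Since $Z$ passes $C$, we have $\pi(C)\le W\le3\pi(C)$. Let $\|\cdot\|$ be the norm of $L_2(\mu)$.

For a probe $u$, the set $Z$ passes $\{u>\theta\}$ and $\{-u>\theta\}$. Hence
\[|s(\{u>\theta\})|+|s(\{-u>\theta\})|\le\gamma\,\mu(\{|u|>\theta\})+\min\big(2\lambda/W,\ \|u\|^2/\theta^2\big).\]
Integrating over $\theta>0$ and using $W\ge\lambda/\gamma^2$ gives
\begin{equation}\label{eq:probebound}
|\langle u,s\rangle|\le\big(\gamma+\sqrt{8\lambda/W}\big)\|u\|\le4\gamma\|u\| .
\end{equation}

Let $V_r$ be the expected square of $\psi(s,\dots,s,\one_{\{j_{r+1}\}},\dots,\one_{\{j_t\}})$, where $s$ occurs $r$ times and the $j_i$ are independent samples from $\mu$. We prove $V_r\le(8\gamma)^{2r}$ by induction. Clearly $V_0\le1$.

Draw $j$ from $\mu$ and attach to $\one_{\{j\}}$ a random sign of mean $s_j/\mu_j$. The average $v$ of $m_0$ independent such vectors is a sample vector with $\Ex v=s$. Every linear functional $\xi$ satisfies
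\begin{equation}\label{eq:variance}
\Ex\,\xi(v)^2\le\xi(s)^2+m_0^{-1}\,\Ex_{j\sim\mu}\,\xi(\one_{\{j\}})^2 .
\end{equation}
Let $u$ be the probe \eqref{eq:probe} formed from independent copies $v_1,\dots,v_{r-1}$ of $v$ and from $j_{r+1},\dots,j_t\sim\mu$. Apply Jensen's inequality, then \eqref{eq:probebound}, then \eqref{eq:variance} in each of the first $r-1$ arguments. As $\psi$ is symmetric, we get
\begin{align*}
V_r&\le\Ex\langle u,s\rangle^2\le16\gamma^2\,\Ex\|u\|^2\le16\gamma^2\sum_{i=0}^{r-1}\binom{r-1}{i}m_0^{-i}V_{r-1-i}\\
&\le16\gamma^2\,(64\gamma^2+1/m_0)^{r-1}\le(8\gamma)^{2r}.
\end{align*}
The last step uses $(1+1/(64t))^t\le4$. Since $\sigma_Z=sW/\pi(C)$, the claimed bound $(24\gamma)^t$ follows from the case $r=t$.

Now $\frac1m\sum_Z\sigma_Z^{\otimes t}(\bj)=w^{\otimes t}(\bj)\,\kappa(\bj)$. By Lemma~\ref{lem:monitor}, the mean of $\kappa_+$ under $w^{\otimes t}$ is at most $(24\gamma)^t+\zeta\le2(24\gamma)^t$. Markov's inequality gives $w^{\otimes t}(\Hmc)\le(96\gamma)^t\le2^{-2at}$.
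\end{proof}

From now on, assume that the cell accepts at least $5(q+1)2^{-t}m$ clear sets. At most $m/J\le2^{-t}m$ sets are accepted between consecutive checkpoints. So there are checkpoints $0=\tau_0<\tau_1<\dots<\tau_q$ such that at least $4\cdot2^{-t}m$ clear sets are accepted between $\tau_r$ and $\tau_{r+1}$ for each $r<q$, and at least as many after $\tau_q$. Put $\cost(C)=\pi(C)+1$.

\begin{lemma}\label{lem:one}
For every nonempty $X_0\subseteq X\cap H$, the dictionary at $\tau_q$ has a member $C$ with
\[\frac{\pi(X_0\cap C)}{\pi(X_0)}\ge\frac{\cost(C)}{K\lambda}.\]
\end{lemma}
\begin{proof}
Suppose that there is none. We construct containers $H=C_0\supseteq C_1\supseteq\cdots$, with $C_r$ created at $\tau_r$, such that $\pi(X_0\cap C_r)\ge2^{-14q^2r}\pi(X_0)$. For some $r\le q$ the container $C_r$ is not large. It then holds a fraction at least $1/K_0$ of the weight of $X_0$, and $\cost(C_r)\le2\lambda/\gamma^2\le K\lambda/K_0$. This is a contradiction.

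So let $C=C_r$ be large, and consider $\kappa$, $\Hmc$ and $p=p_\tau$ at $\tau=\tau_{r+1}$. Let $\nu$ be the probability vector proportional to $\pi$ on $X_0\cap C$. It suffices to find a child of $C$ with $\nu$-measure at least $2^{-14q^2}$. For a tuple $\bj$ put $\rho(\bj)=p(\bj)/\pi_\bj$, and let $R=2^{4qt}$.

\begin{claim}\label{cl:tail}
For $i\le t$, we have $\Ex_{\bj\sim\nu^{\otimes i}}\big[\rho(\bj)\,\one[\rho(\bj)>R]\big]\le2^{-4t}$.
\end{claim}
\begin{proof}
If $\rho(\bj)>R$, then every prefix $\bj'$ of $\bj$ has $p(\bj')\ge\lambda^{-t}\ge\zeta$. The number $\rho(\bj)$ is at most the product of the ratios $p(\bj'j)/(\pi_jp(\bj'))$ along $\bj$, and each ratio is at most $\lambda$. Call a position \emph{boosted} if its ratio is at least 2. If there are $h$ such positions then $2^t\lambda^h>R$, so $h\ge6qt/\ell\ge6t/a$.

Fix a prefix $\bj'$ with $p(\bj')\ge\zeta$. By Lemma~\ref{lem:boost}, $\cost(B_\tau(\bj',e))\le9\lambda/2^e$. Our supposition and $\pi(X_0\cap C)\ge\pi(X_0)/K_0$ then give $\nu(B_\tau(\bj',e))\le9K_0/(2^eK)$. So the boosted choices of the next entry contribute at most
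\[\sum_{e=1}^{\ell/2}2^{e+1}\nu(B_\tau(\bj',e))\le9\ell K_0/K\le2^{-a}\]
to the $\nu$-mean of the next ratio. The other choices contribute at most 2. Summing over the at most $2^t$ sets of boosted positions bounds the expectation by $2^t\cdot2^t\cdot2^{-6t}$.
\end{proof}

\begin{claim}\label{cl:dense}
We have $\nu^{\otimes t}(\Hmc)>2^{-6qt}$.
\end{claim}
\begin{proof}
Since $t$ is even and each clear set contributes 1 to the sum below,
\[\Ex_{\nu^{\otimes t}}\,\kappa=\frac1m\sum_Z\Big(\frac{|Z\cap X_0\cap C|}{\pi(X_0\cap C)}-1\Big)^t\ge4\cdot2^{-t}.\]
Expanding the product in $\kappa$ gives $|\kappa(\bj)|\le\sum_{\bj'}\rho(\bj')$, where $\bj'$ ranges over the $2^t$ subtuples of $\bj$. Hence
\[\kappa(\bj)\le2^{-t}+2^tR\,\one[\bj\in\Hmc]+\sum_{\bj'}\rho(\bj')\,\one[\rho(\bj')>R].\]
By Claim~\ref{cl:tail}, $4\cdot2^{-t}\le2^{-t}+2^tR\,\nu^{\otimes t}(\Hmc)+2^{-3t}$. Thus $\nu^{\otimes t}(\Hmc)\ge2\cdot2^{-2t}/R>2^{-6qt}$.
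\end{proof}

Take $\bj\in\Hmc$. Along its prefixes, $\varphi$ goes from $w^{\otimes t}(\Hmc)\le2^{-2at}$ (Lemma~\ref{lem:tensor}) to 1. One step multiplies $\varphi$ by at most $\max_j1/w_j\le N\lambda\le2^{2\ell}$. So at least $at/(2\ell)\ge t/(2q)$ steps multiply it by more than $2^a$. At each such step, the new entry lies in the child of $C$ defined by the preceding prefix. If all children had $\nu$-measure below $2^{-14q^2}$, a union bound over the sets of steps would give
\[\nu^{\otimes t}(\Hmc)\le2^t\cdot2^{-14q^2\cdot t/(2q)}\le2^{-6qt}.\]
This contradicts Claim~\ref{cl:dense}, so the required child exists.
\end{proof}

\begin{corollary}\label{cor:cover}
The set $X\cap H$ is covered by members $C_1,\dots,C_r$ of the dictionary at $\tau_q$ with $\sum_i\cost(C_i)\le\Lambda$.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:one} repeatedly to the uncovered part. Its weight is between $1/\lambda$ and $N$ as long as it is nonempty. So the fractions of it removed at the successive steps add up to at most $1+\ln(N\lambda)\le2\ell$. A step costs at most $K\lambda$ times its fraction.
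\end{proof}

The $C_i$ may overlap, and a clear set might concentrate on the overlaps. Removing one boosted set repairs this. For a tuple $\bj$, the \emph{cover pieces} are $Y\setminus H$, $B_{\tau'}(\bj,1)$ and the sets $C_i\setminus B_{\tau'}(\bj,1)$, with $\tau'$ the latest checkpoint. There are at most $2\Lambda$ of them, and at all times after $\tau_q$ their union contains $X$.

\begin{lemma}\label{lem:light}
For some tuple $\bj$ of length less than $t$, at least $(2N)^{-t}m$ clear sets $Z$ accepted after $\tau_q$ satisfy $\sum_E|Z\cap E|\le9\Lambda$. The sum is over the cover pieces at the time when $Z$ is accepted.
\end{lemma}
\begin{proof}
Let $\omega_j$ be the number of $C_i$ that contain $j$, so that $\sum_j\omega_j\pi_j\le\Lambda$. Call an accepted set $Z$ \emph{crowded} if $\omega(Z\setminus B_{\tau'}(\bj,1))\ge8\Lambda$ for all $\bj$ of length less than $t$.

Call $(j_1,\dots,j_t)\in H^t$ \emph{plain} at $\tau'$ if no $j_{i+1}$ lies in $B_{\tau'}((j_1,\dots,j_i),1)$. A plain tuple $\bj$ has $p_{\tau'}(\bj)\le\max(\zeta,2^t\pi_\bj)=2^t\pi_\bj$. By considering the last checkpoint at which $\bj$ is plain, we see that at most $m(2^t\pi_\bj+1/J)\le2m2^t\pi_\bj$ sets $Z\supseteq\bj$ are accepted while $\bj$ is plain.

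Give each such pair $(Z,\bj)$ the weight $\omega_{j_1}\cdots\omega_{j_t}$. The total weight is at most $2m(2\Lambda)^t$. Choosing the entries one by one shows that a crowded set accounts for at least $(8\Lambda)^t$. So at most $2\cdot4^{-t}m$ sets are crowded, and at least $2^{-t}m$ clear sets accepted after $\tau_q$ are not. There are at most $N^t$ tuples of length less than $t$. Hence one tuple $\bj$ gives $\omega(Z\setminus B_{\tau'}(\bj,1))<8\Lambda$ for at least $(2N)^{-t}m$ of these sets.

The two remaining cover pieces are tests. They have weights at most $\lambda$ and $4\lambda$, the latter by Lemma~\ref{lem:boost}. So together they contribute at most $9\lambda\le\Lambda$.
\end{proof}

\subsection{From Covers to Equivalence Queries}

The \emph{weight} of a polynomial is the sum of the absolute values of its coefficients.

\begin{lemma}\label{lem:poly}
There is a bound $\Delta=N^{1/4}2^{O(\ell^{3/4})}t^{3/2}$, depending only on $N$ and $t$, such that the following holds. Given at most $2\Lambda$ names of pieces and a set $X$, there is a polynomial $Q$ in the atoms of these pieces, of degree at most $\Delta$ and weight at most $7^\Delta$, with the following properties whenever the pieces cover $X$.
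\begin{enumerate}[label=(\alph*)]
\item $Q(Z)\ge0$ for all $Z$.
\item $Q(Z)\le(2N)^{-t}/4$ if $Z\cap X\ne\emptyset$.
\item $Q(Z)\ge1/2$ if $Z\cap X=\emptyset$ and $\sum_E|Z\cap E|\le9\Lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a balanced binary tree with one leaf for each piece $E$. Identify that leaf with the root of a copy of the binary tree of dyadic intervals, whose nodes we call $(E,I)$. Every path from the root has at most $d=O(\ell)$ nodes. Let $\chi_{(E,I)}$ be the atom $\one[Z\cap E\cap I\ne\emptyset]$, and let $\chi_v=1$ for all other nodes $v$. A node is \emph{present} if $\chi_v=1$. The parent of a present node is present. The leaves $(E,\{j\})$ with $j\in X$ are \emph{marked}. So $Z$ meets $X$ if and only if a marked leaf is present.

Define a matrix $\Gamma$, with columns indexed by nodes and rows by unmarked nodes, by
\[(\Gamma\xi)_v=\chi_v\xi_v-\sum_{v'\text{ child of }v}\chi_{v'}\xi_{v'} .\]
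It has at most three nonzero entries per row and two per column, so $\|\Gamma\|^2\le6$.

Let $D$ be a positive integer. Let $F$ be the polynomial of degree $D-1$ with $F(\sin^2\theta)=\big(\sin(D\theta)/(D\sin\theta)\big)^2$. Then $F(0)=1$, and on $[0,1]$ we have $0\le F\le1$ and $uF(u)\le D^{-2}$. Also $2D^2uF(u)=1-\mathrm T_D(1-2u)$, where $\mathrm T_D$ is the Chebyshev polynomial, so $F$ has weight at most $\mathrm T_D(3)\le6^D$. Let $o$ be the unit vector of the root, and put
\[P=o^{\mathsf T}F(\Gamma^{\mathsf T}\Gamma/6)\,o\in[0,1].\]
This is a polynomial in the atoms of degree at most $2D$. Its weight is at most $6^D$, by the bounds on the rows and columns of $\Gamma$.

If a marked leaf is present, the indicator vector of the path to it lies in the kernel of $\Gamma$. Hence $P\ge1/d$. If none is present, the indicator vector $\xi$ of the present nodes satisfies $\Gamma^{\mathsf T}\xi=o$. Hence
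\[P=\xi^{\mathsf T}\Gamma F(\Gamma^{\mathsf T}\Gamma/6)\Gamma^{\mathsf T}\xi\le6\|\xi\|^2/D^2 .\]
Under the hypothesis of (c), $\|\xi\|^2\le2\Lambda+9(\ell+1)\Lambda\le20\ell\Lambda$. Now let $r=\lceil d\ln(4(2N)^t)\rceil$ and $D=\lceil\sqrt{240\,r\ell\Lambda}\,\rceil$. Then $Q=(1-P)^r$ has the three properties, and $\Delta=2Dr$ bounds its degree.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:features}]
We first count names. By Lemma~\ref{lem:depth} the trees have depth $N^{1/4}2^{O(\ell^{3/4})}$. A node uses at most $5\beta+1$ cells, so an edge is named by $O(t^2\ell/\gamma^2+\log\beta)$ bits. A list in Algorithm~\ref{alg:route} takes $O(b(\ell+t))$ bits, and $\Delta$ atoms take $O(\Delta qt\ell)$ bits. Let $\Omega$ be the number of possible names of cells in one tree. With a large enough constant in the definition of $\beta$, there are at most $2^\beta$ features, and
\begin{equation}\label{eq:beta}
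32\,n_b\,\Omega\,J\,(2N)^t\,7^\Delta/\varepsilon\le2^\beta .
\end{equation}
The entries of the reference vectors are dyadic rationals with $O(\beta)$ bits. All computations, including the construction of the circuits, take time $2^{O(\beta)}$.

Fix $X$ and go through the blocks in order, starting with $Y=[N]$. Call a block \emph{wide} if a fraction at least $\varepsilon/4$ of its rounds are clear and have $|Z_i\cap Y|>L$. After a wide block, delete from $Y$ the first sampled set of this kind. Each deletion removes more than $L=N/b$ elements, so there are fewer than $b$ deletions, and $X\subseteq Y$ throughout. A sample is drawn after its block is complete. So the probability that the sample of some wide block contains no such set is at most $b\cdot e^{-\ln(b/\varepsilon)}=\varepsilon$. Assume that this does not happen.

Suppose that $\varepsilon M$ rounds are clear. Then at least $\varepsilon n_b/2\ge b$ blocks have a fraction at least $\varepsilon/2$ of clear rounds, and one of these blocks is not wide. Let $M'=M/n_b$. The tree opened for this block and the current $Y$ receives at least $\varepsilon M'/4$ clear sets.

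The capacities of the nonempty cells of this tree add up to at most $2M'+J\Omega\le3M'$. Cells that accept fewer than $\varepsilon m/24$ clear sets thus account for fewer than $\varepsilon M'/8$ of them. The same is true of cells that accept fewer than $\varepsilon M'/(8\Omega)$. So some cell has capacity $m\ge\varepsilon M'/(8\Omega)$ and accepts at least $\varepsilon m/24\ge5(q+1)2^{-t}m$ clear sets.

Apply Lemma~\ref{lem:light} to this cell and Lemma~\ref{lem:poly} to its cover pieces. Let $Q_i=Q(Z_i)$ if round $i$ is accepted by the cell after $\tau_q$, and $Q_i=0$ otherwise. Then $Q_i=\sum_gc_gh_{i,g}(Z_i)$ for coefficients that do not depend on $i$ and satisfy $\sum_g|c_g|\le7^\Delta$. Moreover,
\[\sum_iy_iQ_i\ \ge\sum_{i\text{ clear}}Q_i-\sum_{i\text{ not clear}}Q_i\ \ge\ \frac{m}{4(2N)^t}.\]
By \eqref{eq:beta}, some feature has correlation at least $M2^{-\beta}=2^{4\beta}$ in absolute value.
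\end{proof}

We now feed the features to a perceptron. A \emph{view} is a map $Z(\cdot)$ from examples to subsets of $[N]$, computed by a circuit of size $\poly(n,N)$.

\begin{lemma}\label{lem:epoch}
Given at most $2^\beta$ views, there is a procedure, called an \emph{epoch}, that runs in time $\poly(n)2^{O(\beta)}$ and uses only equivalence queries. It either receives ``yes'' or returns $M$ counterexamples, of which at least $M/3$ are positive. For each view and each $X\subseteq[N]$ fixed before the epoch, the following event has probability at most $\varepsilon$: the epoch returns $M$ counterexamples, at least $\varepsilon M$ of them have $Z(x)\cap X=\emptyset$, and all of those are positive.
\end{lemma}
\begin{proof}
Run the procedure of Theorem~\ref{thm:features} for each view on the counterexamples. Let $\mathbf h_i(x)$ be the vector of all features in round $i$, with a constant 1 appended. Start with $\mathbf w_0=0$. In round $i$, ask whether $\one[\langle\mathbf w_{i-1},\mathbf h_i(x)\rangle\ge0]$ is equivalent to $f$. On a counterexample $x_i$ with label $y_i=\pm1$, set $\mathbf w_i=\mathbf w_{i-1}+y_i\mathbf h_i(x_i)$.

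Since $y_i\langle\mathbf w_{i-1},\mathbf h_i(x_i)\rangle\le0$, we get $\|\mathbf w_M\|^2\le M(2^{2\beta}+1)<2^{8\beta}$. So every coordinate of $\mathbf w_M=\sum_iy_i\mathbf h_i(x_i)$ is less than $2^{4\beta}$ in absolute value. For the constant coordinate, $2^{4\beta}\le M/3$ gives the bound on positive counterexamples. For the others, Theorem~\ref{thm:features} gives the last assertion.
\end{proof}

\begin{theorem}\label{thm:eq}
CNFs with $k$ clauses over $n$ variables can be learned exactly from equivalence queries in expected time $2^{n^{1/4+o(1)}\log^2k}$.
\end{theorem}
\begin{proof}
Let $N$ be the least power of 16 with $N\ge2n$, and let $\varepsilon=1/(4k)$. Use the single view that maps an example to the set of literals it falsifies. If an epoch does not receive ``yes'', some term is satisfied by at least $M/(3k)\ge\varepsilon M$ counterexamples, and these are all positive. By Lemma~\ref{lem:epoch} and a union bound over the terms, this has probability at most $1/4$. Repeat epochs until one succeeds.
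\end{proof}

\section{Learning with Membership and Equivalence Queries}\label{sec:mq}

We now use membership queries to construct views with $N=O(k\log k)$. Put $c=\lceil\log(4k^3)\rceil$, and let $N$ be the least power of 16 greater than $16kc$.

\subsection{Finding Short Lists of Variables}

A \emph{frame} is a tuple $(x,z,S,F)$. Here $x$ and $z$ are positive examples, $S=\{i:f(z^i)=0\}$, and $F\supseteq S$ is a set of variables. Every term satisfied by $z$ contains all variables of $S$. The set $F\setminus S$ is the list in which we shall look for further literals.

The frame is \emph{closed} for a negative example $y$ if $y$ differs from $z$ on $S$, or $f(y_F,z)=0$. If it is not closed for $y$, we enlarge $F$ as follows. Start with $y'=y$. As long as some $i\notin F$ has $y'_i\ne z_i$ and $f(y'^{\,i})=0$, flip $i$ in $y'$. Then add to $F$ the set
\[D=\{i\notin F:y'_i\ne z_i\}.\]
This set is nonempty, because $y'$ is negative and $(y_F,z)$ is positive. To \emph{close} a frame for a set of negative examples is to repeat this step until it is closed for all of them. A frame is discarded as soon as $|F\setminus S|\ge N$.

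\begin{algorithm}[ht]
\caption{$\mathsf{Build}(x,\mathcal N)$, for a positive example $x$ and a set $\mathcal N$ of negative examples}\label{alg:build}
$U:=\emptyset$\;
draw $R\subseteq[n]$ uniformly at random and set $z:=x$\label{ln:draw}\;
\lWhile{some $i\in R\setminus U$ has $z_i=x_i$ and $f(z^i)=1$}{$z:=z^i$}\label{ln:walk}
$S:=\{i:f(z^i)=0\}$ and $F:=U\cup S$\;
\lIf{some $i\in S$ has $z_i\ne x_i$}{add $i$ to $U$ and go to Line~\ref{ln:draw}}\label{ln:first}
close $(x,z,S,F)$ for $\mathcal N$, and stop without output if it is discarded\;
\lIf{$f(x_F,z)=1$}{\Return $(x,z,S,F)$}
move from $(x_F,z)$ to $z$ by flipping the differing variables one at a time\;
add to $U$ a variable whose flip changed $f$ from 0 to 1, and go to Line~\ref{ln:draw}\label{ln:second}\;
\end{algorithm}

\begin{lemma}\label{lem:passes}
Algorithm~\ref{alg:build} draws $R$ at most $k$ times, and $|U|<k$ throughout.
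\end{lemma}
\begin{proof}
Suppose that $i$ is added to $U$ in Line~\ref{ln:first} or~\ref{ln:second}. Then we have found a positive example $v$ that agrees with $x$ on $U$ and has $v_i\ne x_i$ and $f(v^i)=0$. A term $T_j$ satisfied by $v$ has $\viol_j(x)\cap U=\emptyset$ and $i\in\viol_j(x)$. So each addition increases the number of $j$ with $\viol_j(x)\cap U\ne\emptyset$. This number is less than $k$, since $x$ is positive.
\end{proof}

Fix $x$ and $U$. For a sequence $j_0,j_1,\dots,j_r$ of distinct indices, let $W$ be the set of variables of $T_{j_1},\dots,T_{j_r}$ that lie outside $U\cup\var(T_{j_0})$. Assign each variable in $W$ to the first of these terms that contains it. Let $W^-$ consist of the variables in $W$ at which $x^R$ violates the assigned term. We call $R$ \emph{good} if:
\begin{enumerate}[label=(G\arabic*)]
\item for all $j$, if $\viol_j(x)\subseteq R$ then $|\viol_j(x)|\le c$;
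\item for all $j\ne j'$, if the set $\var(T_j)\setminus(\var(T_{j'})\cup U\cup\viol_j(x))$ is disjoint from $R$, then it has at most $c$ elements;
\item for all sequences as above, $|W|\le4|W^-|+8kc$.
\end{enumerate}
The first two conditions fail with probability at most $k^22^{-c}\le1/(4k)$. For a fixed sequence, $|W^-|$ is binomial with parameters $|W|$ and $1/2$. By Hoeffding's inequality, (G3) fails for it with probability at most $e^{-kc}$. There are at most $2k^k$ sequences, and $2k^ke^{-kc}\le1/(4k)$. So, by Lemma~\ref{lem:passes}, all draws of a run are good with probability at least $1/2$. A frame is \emph{good} if it was made from a good $R$.

\begin{lemma}\label{lem:size}
Let a good frame be closed for any sequence of negative examples, and let $z$ satisfy $T_{j_0}$. Then at all times $|F\setminus S|\le16kc$. Moreover, every term $T_j$ with $\viol_j(z)\subseteq F$ has $|\var(T_j)\setminus\var(T_{j_0})|\le16kc$.
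\end{lemma}
\begin{proof}
The example $z$ differs from $x$ only inside $R\setminus U$. By Line~\ref{ln:walk}, every variable of $R\setminus U$ is either flipped in $z$ or belongs to $S\subseteq\var(T_{j_0})$. In particular, $z$ agrees with $x^R$ outside $U\cup\var(T_{j_0})$.

Suppose that $z$ also satisfies $T_j$, and let $i\in\var(T_{j_0})\setminus(\var(T_j)\cup U\cup\viol_{j_0}(x))$. Then $i$ is neither flipped nor in $S$, so $i\notin R$. By (G2) there are at most $c$ such variables. By (G1), $|\viol_{j_0}(x)|\le c$. Thus
\begin{equation}\label{eq:near}
|\var(T_{j_0})\setminus(\var(T_j)\cup U)|\le2c\quad\text{whenever $z$ satisfies $T_j$.}
\end{equation}
Now let $i\in\var(T_{j_0})\setminus(S\cup U)$. Then $z^i$ satisfies some $T_j$. Either $\viol_j(z)=\{i\}$, which holds for at most $k$ variables $i$, or $z$ satisfies $T_j$ and $i\notin\var(T_j)$. Hence $|\var(T_{j_0})\setminus(S\cup U)|\le k+2kc$.

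Next consider a step that adds $D$ to $F$. For each $i\in D$ choose a term $T_{j(i)}$ satisfied by $y'^{\,i}$. As $y'$ is negative, it violates this term at $i$ only. So $i\in\var(T_{j(i)})$, and distinct variables of $D$ get distinct terms. Also $\viol_{j(i)}(z)\subseteq F\cup D$.

Say that $i$ is of the \emph{first kind} if $\viol_{j(i)}(z)$ meets $D$, and of the \emph{second kind} otherwise. After the step, $\viol_{j(i)}(z)\subseteq F$. So each term is chosen for at most one variable of the first kind, and there are at most $k$ such variables in all.

List the terms other than $T_{j_0}$ that were chosen for variables of the second kind, in order of first use, and form $W$ and $W^-$ from this list. All variables of the second kind lie in $U\cup\var(T_{j_0})\cup W$. A variable in $W^-$ is one at which $z$ violates its assigned term, so it was in $F$ before the step in which this term was first used. It is not in $U\cup S$. It is not of the second kind, since it would then belong to $T_{j_0}$ or to an earlier term of the list. So it is of the first kind. Therefore $|W^-|\le k$, and (G3) gives $|W|\le4k+8kc$. Altogether,
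\[|F\setminus S|\le k+(k+2kc)+k+(4k+8kc)\le16kc .\]

For the last assertion, append $T_j$ to the list unless it is $T_{j_0}$ or is already there. The argument for $|W^-|\le k$ still applies. So $|\var(T_j)\setminus\var(T_{j_0})|\le|U|+|W|\le16kc$.
\end{proof}

In particular, a good frame is never discarded, and $\mathsf{Build}$ returns a good frame with probability at least $1/2$.

The example $z$ need not satisfy any term that $x$ satisfies. We therefore track a slightly different conjunction. When a good frame is returned, fix a term $T_{j_0}$ satisfied by $z$ and a term $T_{j_1}$ satisfied by $(x_F,z)$. The \emph{pattern} of the frame is the conjunction of those literals of $T_{j_0}$ and $T_{j_1}$ that are true at $x$. Patterns are used only in the analysis.

\begin{lemma}\label{lem:pattern}
Let $\mathsf{Build}(x,\mathcal N)$ return a good frame with pattern $\Pi$.
\begin{enumerate}[label=(\alph*)]
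\item $x$ satisfies $\Pi$, all variables of $S$ occur in $\Pi$, and $z$ satisfies the literals of $\Pi$ outside $F$.
\item No example in $\mathcal N$ satisfies $\Pi$.
\item $\Pi$ belongs to a family that depends only on $T_1,\dots,T_k$ and has size at most
\[\Xi=k^2(17k^3c+1)^{2c}=2^{O(\log^2k)}.\]
\end{enumerate}
\end{lemma}
\begin{proof}
By Line~\ref{ln:first}, $x$ and $z$ agree on $S\subseteq\var(T_{j_0})$. The rest of (a) is immediate.

For (b), suppose that $y\in\mathcal N$ satisfies $\Pi$. Then $y$ agrees with $z$ on $S$, so $(y_F,z)$ is negative, as the frame is closed. But the literals of $T_{j_1}$ inside $F$ are true at $x$ and hence belong to $\Pi$. Those outside $F$ are true at $z$. So $(y_F,z)$ satisfies $T_{j_1}$, a contradiction.

For (c), define a set $\mathcal A$ of variables. It contains $\var(T_j)\setminus\var(T_{j'})$ whenever this difference has at most $16kc$ elements. It also contains $i$ whenever $i$ is the only variable on which some two terms have opposite literals. Then $|\mathcal A|\le17k^3c$.

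The pattern is determined by $j_0$, $j_1$, $\viol_{j_0}(x)$ and $\viol_{j_1}(x)$. Both sets lie in $R$, so by (G1) they have at most $c$ elements. It remains to show that they lie in $\mathcal A$.

Let $i\in\viol_{j_0}(x)$. Then $z_i\ne x_i$, so $i\notin S$ and $z^i$ satisfies some $T_j$. If $z$ does not satisfy $T_j$, then $T_j$ and $T_{j_0}$ have opposite literals at $i$ only. If it does, then $i\in\var(T_{j_0})\setminus\var(T_j)$, a set of size at most $k+2c$ by \eqref{eq:near}. In both cases $i\in\mathcal A$.

Let $i\in\viol_{j_1}(x)$. Again $z_i\ne x_i$. If $i\in\var(T_{j_0})$, then $i\in\viol_{j_0}(x)\subseteq\mathcal A$. Otherwise $i\in\var(T_{j_1})\setminus\var(T_{j_0})$. This set lies in $\mathcal A$ by Lemma~\ref{lem:size}, because $\viol_{j_1}(z)\subseteq F$.
\end{proof}

\subsection{The Main Theorem}

Each frame defines a view. Identify $F\setminus S$, together with an extra symbol $\star$, with a subset of $[N]$. Let $Z(y)$ consist of the variables of $F\setminus S$ on which $y$ differs from $x$, and of $\star$ if $y$ differs from $x$ on $S$. We use Lemma~\ref{lem:epoch} with $\varepsilon=1/(6\Xi)$. Then
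\[\beta=N^{1/4+o(1)}\log^2\Xi=k^{1/4+o(1)},\qquad 2^\beta\ge48\,\Xi N .\]
The second inequality ensures that Algorithm~\ref{alg:main} never has more than $2^\beta$ views.

\begin{algorithm}[ht]
\caption{One attempt of the CNF learner}\label{alg:main}
start with no frames and $\mathcal N:=\emptyset$\;
\For{$40\,\Xi N$ iterations}{
 run an epoch with the views of the current frames\;
 \lIf{a hypothesis $h$ received ``yes''}{\Return the circuit $\neg h$}
 \ForEach{frame $(x,z,S,F)$}{
  close it for the negative counterexamples of this epoch\;
  \lIf{it is not discarded}{add $(y_F,z)$ to $\mathcal N$ for each of these counterexamples $y$ that agrees with $z$ on $S$}\label{ln:hybrid}}
 draw a positive counterexample $x'$ of this epoch uniformly at random\;
 add the output of $\mathsf{Build}(x',\mathcal N)$, if any, to the frames\;
}
\end{algorithm}

\begin{theorem}\label{thm:main}
CNFs with $k$ clauses over $n$ variables can be learned exactly from membership and equivalence queries in expected time $\poly(n)\cdot2^{k^{1/4+o(1)}}$. The expected number of equivalence queries is $2^{k^{1/4+o(1)}}$, independently of $n$.
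\end{theorem}
\begin{proof}
The examples added in Line~\ref{ln:hybrid} are negative, since the frame has just been closed. The set $\mathcal N$ has size $2^{O(\beta)}$, and each frame is enlarged at most $N$ times. So an attempt takes time $\poly(n)2^{O(\beta)}$ and asks $2^{O(\beta)}$ equivalence queries. We repeat attempts until one returns. It suffices to show that an attempt does so with probability at least $1/2$.

The first good frame with a given pattern is the \emph{owner} of that pattern. A pattern is \emph{refuted} once some example in $\mathcal N$ satisfies it. It is \emph{live} if it has an owner and is not refuted. An iteration \emph{makes progress} if one of the following happens:
\begin{itemize}
\item the set $F$ of an owner grows;
\item a live pattern is refuted;
\item a pattern gets an owner.
\end{itemize}
By Lemmas~\ref{lem:size} and~\ref{lem:pattern}(c), at most $3\Xi N$ iterations make progress. We show that, whatever the past, an iteration returns or makes progress with probability at least $1/5$.

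Consider a pattern $\Pi$ that is live at the start of the iteration, with owner $(x,z,S,F)$. Let $X_\Pi$ consist of $\star$ and the variables of $\Pi$ in $F\setminus S$. In the view of the owner, $Z(y)\cap X_\Pi=\emptyset$ holds exactly when $y$ satisfies the literals of $\Pi$ inside $F$.

Suppose that a negative counterexample $y$ has this property. Then either $F$ grows, or $(y_F,z)$ is added to $\mathcal N$. In the latter case $\Pi$ is refuted, by Lemma~\ref{lem:pattern}(a). Both cases are progress.

Apply Lemma~\ref{lem:epoch} to each of the at most $\Xi$ live patterns. With probability at least $1-\Xi\varepsilon=5/6$, one of three things happens: the epoch receives ``yes'', or the situation just described occurs, or each live pattern is satisfied by fewer than $\varepsilon M$ counterexamples. In the third case, fewer than $M/6$ counterexamples satisfy a live pattern, while at least $M/3$ are positive. So with probability at least $1/4$, the example $x'$ satisfies no live pattern and $\mathsf{Build}$ returns a good frame. By Lemma~\ref{lem:pattern}, the pattern of this frame is satisfied by $x'$ and is not refuted. If it already had an owner, it would have been live. So it gets an owner now.

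The probability of returning or making progress is thus at least $\frac56\cdot\frac14>\frac15$. The expected number of iterations is at most $5(3\Xi N+1)\le20\,\Xi N$, and Markov's inequality finishes the proof.
\end{proof}

\begin{corollary}
For every fixed $\delta>0$, CNFs and DNFs with at most $\log^{4-\delta}n$ clauses or terms can be learned exactly from membership and equivalence queries in expected polynomial time.
\end{corollary}

\begin{remark}
If equivalence queries are simulated by random sampling~\cite{Ang88}, as is done for language models in~\cite{BKOT}, Theorems~\ref{thm:eq} and~\ref{thm:main} give PAC learners under every distribution. The time grows by a factor polynomial in the inverse error and the inverse failure probability. The theorems also apply to the Horn equivalence oracle of~\cite{BKOT}, extended to circuits. That oracle returns ordinary counterexamples and may only say ``yes'' earlier. The learner then ends with a circuit that has the same Horn envelope as the target. We make no claim about listing the rules of that envelope.
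\end{remark}

\section{Conclusion}\label{sec:conclusion}

We studied the exact learning of arbitrary CNFs, the problem that underlies the learning of Horn envelopes. With membership and equivalence queries we lowered the exponent of $k$ from $1/2$ to $1/4+o(1)$. With equivalence queries alone we lowered the exponent of $n$ from $1/3$ to $1/4+o(1)$, below what fixed features can achieve.

Section~\ref{sec:mq} uses Section~\ref{sec:eq} only through Lemma~\ref{lem:epoch}. Any smaller exponent in Theorem~\ref{thm:features} would therefore improve both results at once. We do not know whether the exponent can be made arbitrarily small.

\end{document}
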